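# Global Convergence of IRLS on Arbitrary Constraint Sets, and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Peng, Kümmerle, and Vidal proved that iteratively reweighted least-squares (IRLS) with graduated non-convexity (GNC) recovers the ground truth in unconstrained Gaussian regression. Their guarantee is global for the ℓ₁-loss and local for the non-convex ℓₚ-losses. We prove global recovery for every p ∈ [0,1], on arbitrary constraint sets, with residuals that need not be linear, smooth, or random. With k outliers, our condition is that any k samples carry at most a fraction η < 1/4 of the squared distance between a model's predictions and the true ones. Convergence is then linear from every initialization, stable under noise, and of order 2 − p without noise. The constant 1/4 is optimal: above it, any method that accesses the constraint set only through weighted least-squares can be forced to make exponentially many calls. For convex problems the threshold is 1/2. For Gaussian regression, we raise the outlier rate in their global guarantee from about 10% for p = 1 to 32% for all p ∈ [0,1], using O(n) samples.*

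> *... the nonconvexity of robust redescending losses renders the convergence of IRLS highly sensitive to initialization.*
>
> Xu, Zhang, Calatrava, Closas & Rosen [19]

## 1. Introduction

### 1.1. Estimation in the Presence of Outliers

Let $v^*$ be an unknown element of a constraint set $\mathcal C$. Each of $m$ samples defines a residual function $r_i:\mathcal C\to[0,\infty)$. In linear regression, $r_i(x)=|a_i^\top x-y_i|$. In point cloud registration, $\mathcal C=\mathrm{SE}(3)$ and $r_i(R,t)=\|y_i-Rx_i-t\|_2$.

Write $b_i:=r_i(v^*)$. On an unknown set $S$ of $k\ge1$ samples, the *outliers*, these numbers are arbitrary. If there are fewer outliers, we pad $S$. We define the noise level and the smallest non-zero residual by

$$\sigma:=\Big(\sum\nolimits_{i\notin S}b_i^2\Big)^{1/2},\qquad b_{\min}:=\min\{b_i:b_i>0\}.$$

IRLS estimates $v^*$ by repeatedly solving

$$v^+\in\operatorname*{argmin}_{v'\in\mathcal C}\sum_{i=1}^m w_i\,r_i(v')^2,\qquad w_i:=w\big(r_i(v)/\epsilon\big),\tag{1}$$

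where $v$ is the current estimate. GNC [2, 20] lowers the scale $\epsilon$ along the way. Our two main weight functions are

$$w_p(s)=\min\{1,s^{p-2}\},\qquad w^{\rm TLS}_\mu(s)=\min\Big\{1,\Big(\frac{1+\mu}{s}-\mu\Big)_+\Big\}.\tag{2}$$

Up to normalization, these are the weights used in [17] for the ℓₚ-loss and for the majorized truncated least-squares (TLS) loss. Many vision problems have a global solver for (1) although $\mathcal C$ is non-convex. We ask when such a solver suffices to find $v^*$.

### 1.2. Recovery Guarantees in Vision & Optimization

**Stationarity Versus Recovery.** The closest work is that of Peng, Kümmerle, and Vidal [17]. Their Theorem 1 allows general constraints and residuals, and shows that accumulation points are stationary for a smoothed objective. Their Theorem 2 gives recovery with rates, but requires $\mathcal C=\mathbb R^n$, linear residuals, and Gaussian features. It is global only for $p=1$, where it needs an outlier rate below about $0.102$ and $m-k\gg n\log n$.

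**Regression.** Mukhoty et al. [14] introduced the induction behind that theorem, in which the error stays below the current scale. They report global recovery for $p=1$ at Gaussian outlier rates up to about $0.19$, and [13] reports $0.1866$ for a related method. Under a range space property, [16] proves global linear convergence for $p=1$ and local superlinear convergence for $p<1$. Hard thresholding is analyzed in [1] and, for generalized linear models, in [18]. Global IRLS rates are also known for basis pursuit [8] and nuclear norm minimization [7].

**Non-Convex Constraints.** Here the recovery results we know for iterative methods are specific to one problem, such as subspace recovery [9] or group synchronization [10, 11]. The constant $1/4$ also appears in [10, 11], for different measures of corruption. Carlone [3] treats a broad class of geometric problems, but analyzes semidefinite relaxations. We know of no earlier global recovery theorem for GNC with general constraints and residuals.

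### 1.3. Our Contribution

We analyze Algorithm 1. It uses $\operatorname{trim}(v)$, the Euclidean norm of the $m-k$ smallest residuals at $v$. Tying the scale to a trimmed residual is an idea from [4, 8, 16].

> **Algorithm 1: GNC-IRLS**
>
> 1. Input: $k$, a weight function $w$, $\beta\in(0,1)$, $\epsilon_{\min}\ge0$, and any $v^{(0)}\in\mathcal C$.
> 2. Define $\bar\epsilon(v):=\operatorname{trim}(v)/\sqrt k+\epsilon_{\min}$ and set $\epsilon^{(0)}\leftarrow\bar\epsilon(v^{(0)})$.
> 3. For $t=0,1,\dots$, while $\epsilon^{(t)}>0$:
>    - Obtain $v^{(t+1)}$ from (1) with $v=v^{(t)}$ and $\epsilon=\epsilon^{(t)}$.
>    - Set $\epsilon^{(t+1)}\leftarrow\min\big\{\max\{\beta\epsilon^{(t)},\epsilon_{\min}\},\ \bar\epsilon(v^{(t+1)})\big\}$.

- In Section 2, we prove global linear and local superlinear convergence to the ground truth for arbitrary constraints and residuals, whenever a parameter $\eta$ is below $1/4$ (Theorem 1). The theorem also covers the TLS loss with a decreasing threshold, which [17] left to future work.
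- In Section 3, we show that no reweighting strategy passes $1/4$ with subexponentially many solves (Theorem 2). Convexity moves the threshold to $1/2$ (Theorem 3).
- In Section 4, we verify the condition for vision problems (Propositions 1 and 2). We also improve the global Gaussian guarantee of [17] and extend it to arbitrary constraints (Theorem 4).

## 2. GNC-IRLS: Assumptions & Global Convergence

### 2.1. Displacements and Their Spread

The set $\mathcal C$ has no structure, so we measure errors through the samples.

**Assumption 1 (Displacements).** The functions $\delta_i:\mathcal C\to[0,\infty)$ satisfy

$$|r_i(v)-b_i|\le\delta_i(v)\le r_i(v)+b_i.\tag{3}$$

The *error* of $v$ is $e(v):=\|\delta(v)\|_2$.

This assumption excludes no problem, since $\delta_i=|r_i-b_i|$ always qualifies. If $r_i(v)$ is the distance from a prediction $F_i(v)$ to an observation, we may instead take the distance from $F_i(v)$ to $F_i(v^*)$. That choice does not depend on the observations. In regression it gives $e(x)=\|A(x-x^*)\|_2$.

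**Assumption 2 (Spread).** For some $\eta>0$, every $v\in\mathcal C$ and every set $T$ of $k$ indices satisfy

$$\sum\nolimits_{i\in T}\delta_i(v)^2\le\eta\,e(v)^2.\tag{4}$$

This is a nonlinear analogue of the subset conditions of [1] and the range space property of [16]. When all displacements are equal, $\eta$ is the outlier rate $k/m$.

We call $w:[0,\infty)\to[0,1]$ *admissible* if

$$s\,w(s)\le1\qquad\text{and}\qquad 1-w(s)\le(s^2-1)_+\qquad\text{for all }s\ge0.\tag{5}$$

The weights (2) are admissible for $p\in[0,1]$ and $\mu\in(0,1]$. Indeed, both equal $1$ on $[0,1]$, and for $s\ge1$ both satisfy $w(s)\le1/s$ and $1-w(s)\le2(s-1)\le s^2-1$.

### 2.2. Convergence to the Ground Truth

**Theorem 1 (Global Convergence).** *Let Assumptions 1 and 2 hold with $\eta<1/4$, and let $w$ be admissible. Choose $\beta\in[4\eta,1)$ and $\epsilon_{\min}\ge0$ with $(\beta-4\eta)\sqrt k\,\epsilon_{\min}\ge2\sigma$. Then, from every $v^{(0)}\in\mathcal C$, the iterates of Algorithm 1 satisfy*

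$$e(v^{(t+1)})\le2\beta^t\,e(v^{(0)})+4\sqrt k\,\epsilon_{\min}.\tag{6}$$

*If the algorithm stops, its error is zero.*

*Suppose further that $\sigma=\epsilon_{\min}=0$. Let $\zeta\in[k^{-1/2},1]$ satisfy $\|\delta(v)\|_\infty\le\zeta e(v)$ on $\mathcal C$; the value $\zeta=1$ always does. Then:*

*(a) For $w=w_p$ with $p\in[0,1)$, every iteration satisfies*

$$e(v^{(t+1)})\le6\,(2\zeta/b_{\min})^{1-p}\,e(v^{(t)})^{2-p}.\tag{7}$$

*(b) For $w=w_\mu^{\rm TLS}$ with $\mu\in(0,1]$, we have $e(v^{(t+1)})=0$ as soon as $(2+1/\mu)\,\zeta\,e(v^{(t)})\le b_{\min}$.*

We comment on **(i)** the rates, **(ii)** noise, and **(iii)** the solver.

**(i)** The bound (6) drives every trajectory into the region where (7) is superlinear. For $p=0$, one run is therefore globally linear and eventually quadratic. It needs no switch of $p$ and no knowledge of $b_{\min}$ or of the initial error. Because (6) involves the actual initial error, it also avoids the burn-in period that [17] observed for a large $\epsilon^{(0)}$.

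**(ii)** For $\beta>4\eta$, the smallest permitted $\epsilon_{\min}$ gives a limiting error of at most $8\sigma/(\beta-4\eta)$, whatever the size of the outliers.

**(iii)** The proof uses the solver only through the inequality

$$\sum\nolimits_iw_i\,r_i(v^+)^2\le\sum\nolimits_iw_i\,b_i^2.\tag{8}$$

Any feasible point whose weighted cost is at most that of $v^*$ will do.

## 3. Can Reweighting Pass One Quarter?

Without noise, $v^*$ is identifiable whenever $\eta<1/2$. If $v$ also has at most $k$ non-zero residuals, then $\delta(v)$ has at most $2k$ non-zero entries, and (4) forces $e(v)=0$. Identifiability fails at $\eta=1/2$, as shown by $r_i(v)=|v-y_i|$ with half of the $y_i$ equal to $0$ and half equal to $1$. This section concerns the range between $1/4$ and $1/2$.

### 3.1. An Exponential Lower Bound

**Example 1 (Planar Rotations).** Let $r_i(R)=\|y_i-Rx_i\|_2$ on $\mathrm{SO}(2)$, with unit vectors $x_i$. Set $y_i=x_i$ for inliers and $y_i=-3x_i$ for outliers. All displacements $\|(R-I)x_i\|_2$ are equal, so $\eta=k/m$. Least-squares maximizes $(m-4k)\cos\theta$ over the angle $\theta$, and returns $-I$ when $\eta>1/4$. Every residual at $-I$ equals $2$. Hence IRLS stays there for every loss and schedule that give non-zero weights.

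Restarts or random subsets would escape this example. To include such strategies, call a randomized algorithm *solver-based* if it knows the residual functions and a starting point, but learns about $\mathcal C$ only through queries. A query is any vector of non-negative weights, chosen adaptively. The answer is an exact weighted least-squares minimizer over $\mathcal C$.

**Theorem 2 (Optimality of 1/4).** *For every $\eta>1/4$ there is $c>0$ such that the following holds for all large $m$. There is a distribution over noiseless problems, with exact solvers, such that:*

- *$\mathcal C\subset[0,2]^m$, $r_i(v)=|v_i|$, $\delta_i(v)=|v_i-v_i^*|$, and Assumptions 1 and 2 hold with constant $\eta$;*
- *every solver-based algorithm with at most $\exp(cm)$ queries outputs a vector $\hat v$ with $\|\hat v-v^*\|_2\ge\sqrt{m/8}$, with probability at least $1-\exp(-cm)$.*

Every feasible point here has error at most $2\sqrt m$. Thus, above $1/4$, reducing the error by a factor of six can take exponentially many solves. Below $1/4$, Theorem 1 does it in a number of solves that depends only on $\eta$.

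### 3.2. The Threshold for Convex Problems

**Theorem 3.** *Let $\mathcal C\subseteq\mathbb R^n$ be convex, $r_i(v)=\|A_iv-y_i\|_2$, $\delta_i(v)=\|A_i(v-v^*)\|_2$, and $\sigma=0$. Let Assumption 2 hold with $\eta<1/2$. Suppose that (1) is solved exactly, with $w(s)=\min\{1,2/(1+s^2)\}$ and $\epsilon^{(t)}=\beta^t\epsilon^{(0)}>0$, where $\sqrt{\eta/(1-\eta)}\le\beta<1$. If*

$$e(v^{(t)})\le\sqrt{k/\eta}\;\beta^t\epsilon^{(0)}$$

*holds for $t=0$, then it holds for all $t$.*

So IRLS reaches the identifiability limit on convex problems, and allowing arbitrary constraints costs exactly a factor of two in $\eta$.

## 4. Geometric Vision & Robust Regression

### 4.1. Verifying the Spread Condition

**Proposition 1 (Lipschitz Residuals).** *Let $\sigma=0$ and $L,\ell>0$, and let $d(v)\ge0$ measure the distance from $v$ to $v^*$. Suppose that, for all $v\in\mathcal C$ and all $i$,*

$$|r_i(v)-b_i|\le L\,d(v),\qquad\sum\nolimits_{j\notin S}r_j(v)^2\ge m\,\ell^2d(v)^2.$$

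*Then $\delta_i=|r_i-b_i|$ satisfies (4) with $\eta=L^2k/(\ell^2m)$, and $d(v)\le e(v)/(\ell\sqrt m)$.*

Thus Lipschitz residuals and quadratic growth of the inlier cost give global recovery at any outlier rate below $\ell^2/(4L^2)$.

For example, hyperplane fitting and essential matrix estimation can be normalized to $r_i(v)=|a_i^\top v|$, with $\|a_i\|_2\le1$ and $\mathcal C$ inside the unit sphere. Take $d(v)=\min_\pm\|v\pm v^*\|_2$, so that $d(v)^2\le2(1-\langle v,v^*\rangle^2)$. The proposition applies with $L=1$ and $2\ell^2$ equal to the second smallest eigenvalue of $\frac1m\sum_{i\notin S}a_ia_i^\top$, provided this is positive. The outlying $a_i$ may point in any direction.

**Proposition 2 (Point Cloud Registration).** *Let $x_1,\dots,x_m\in\mathbb R^3$ be non-collinear and centered at their mean. Let $\lambda$ be the sum of the two smallest eigenvalues of $\Sigma:=\frac1m\sum_ix_ix_i^\top$. Then $\delta_i(R,t)=\|(R-R^*)x_i+t-t^*\|_2$ satisfies (3) and (4) with*

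$$\eta=\frac1m\max_{|T|=k}\sum_{i\in T}\Big(1+\frac{\|x_i\|_2^2}{\lambda}\Big),\tag{9}$$

*and $e(R,t)^2\ge m\big(\lambda\|R-R^*\|_2^2+\|t-t^*\|_2^2\big)$.*

The number (9) can be computed from the observed points before running the algorithm. If it is below $1/4$, it certifies global recovery against any $k$ wrong pairs. For an isotropic cloud on a sphere about its mean, it equals $2.5k/m$.

### 4.2. Gaussian Features

Let $x^*\in\mathcal C\subseteq\mathbb R^n$, and define the set of error directions and its Gaussian width by

$$\Theta:=\Big\{\frac{x-x^*}{\|x-x^*\|_2}:x\in\mathcal C,\ x\ne x^*\Big\},\qquad\omega:=\mathbb E\sup_{z\in\Theta}g^\top z,\quad g\sim\mathcal N(0,I_n).$$

Set $\kappa=1$ if $\mathcal C$ is convex and $\kappa=2$ otherwise. The same factor appears for projected gradient descent in [15]. As in [14] and the proof in [17], the set $S$ is fixed before the features are drawn, while the outlier values may depend on the features.

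**Theorem 4.** *Fix $f>0$ with $\kappa f\le0.32$, and put $\beta:=\min\{0.98,\ 3.5\kappa f/(1-f)\}$. There are constants $C,c>0$, depending only on $f$, with the following property. Fix $\mathcal C$, $x^*$, and $S$ with $k\le fm$. Let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, with $m\ge C(1+\omega^2)$.*

*With probability at least $1-\exp(-cm)$, the following holds for all $y$ that agree with $Ax^*$ outside $S$, all $p\in[0,1]$, all $\epsilon>0$, and all $x\in\mathcal C$ with $\|x-x^*\|_2\le\epsilon$. The step (1) with $w=w_p$ satisfies*

$$\|x^+-x^*\|_2\le\beta\epsilon.\tag{10}$$

*If also $2\epsilon\max_{i\in S}\|a_i\|_2\le b_{\min}$, then*

$$\|x^+-x^*\|_2\le(2\epsilon)^{2-p}/b_{\min}^{1-p}.\tag{11}$$

By induction, the schedule $\epsilon^{(t+1)}=\beta\epsilon^{(t)}$ gives $\|x^{(t)}-x^*\|_2\le\beta^t\epsilon^{(0)}$ from any start with $\|x^{(0)}-x^*\|_2\le\epsilon^{(0)}$. Once (11) applies, the smaller of the two bounds can serve as the next scale, which yields order $2-p$.

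| Global guarantee | Constraint set | Loss | Outlier rate | Samples |
|---|---|---|---|---|
| [17, Theorem 2] | $\mathbb R^n$ | $p=1$ | about $0.10$ | $\gg n\log n$ |
| Theorem 4 | convex, including $\mathbb R^n$ | $0\le p\le1$ | $0.32$ | $O(1+\omega^2)$ |
| Theorem 4 | arbitrary | $0\le p\le1$ | $0.16$ | $O(1+\omega^2)$ |

We always have $\omega^2\le n$, and $\omega^2$ can be much smaller for structured sets.

## 5. Conclusion, Limitations, and Future Work

**Conclusion.** GNC turns a weighted least-squares solver into a globally convergent robust estimator whenever $\eta<1/4$. Over arbitrary constraint sets, no efficient use of that solver has a larger threshold.

**Limitations & Future Work.** We count solver calls, and (1) can itself be hard. Theorem 2 is a worst-case statement, so it does not prevent a particular problem or a problem-specific algorithm from passing $1/4$. Our outliers are adversarial, and the results do not explain the success at 90% random outliers reported in [17]. The constants in Theorem 4 are not claimed to be sharp. Its local bound (11) restricts the outlier rate and the scale in ways that the local statement of [17] does not. Finding the exact threshold for registration with random points remains open.

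## A. Structure and Notation of the Appendix

Sections B, C, and D prove Theorems 1, 2, and 3. Section E proves the two propositions, and Section F proves Theorem 4.

For $u\in\mathbb R^m$, define the norm

$$N(u):=\Big(\frac1k\max_{|T|=k}\sum\nolimits_{i\in T}u_i^2\Big)^{1/2}.$$

Assumption 2 reads $N(\delta(v))\le\sqrt{\eta/k}\,e(v)$. We say that $\epsilon$ *covers* $v$ if

$$\sqrt\eta\,e(v)+\sigma\le\sqrt k\,\epsilon.$$

This replaces the invariant $\|x-x^*\|_2\le\epsilon$ of [14, 17].

For a step from $v$ to $v^+$, write $h:=\delta(v^+)$. By (3), $r_i(v^+)\ge|b_i-h_i|$. Substituting this into (8) gives

$$\sum\nolimits_iw_ih_i^2\le2\sum\nolimits_iw_ib_ih_i.\tag{12}$$

## B. Proof of Theorem 1

A step is harmed by outliers that keep their weight and by inliers that lose theirs. The first lemma bounds the two effects jointly, which is what makes the threshold sharp.

**Lemma 1.** *If $N(u)\le c$, then $\sum_{i\in S}u_i^2+\sum_{i\notin S}(u_i^2-c^2)_+\le kc^2$.*

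*Proof.* Let $a$ be the $k$-th largest of the numbers $u_i^2$, so $a\le c^2$. On $S$, use $u_i^2\le a+(u_i^2-a)_+$. Off $S$, use $(u_i^2-c^2)_+\le(u_i^2-a)_+$. The sum is then at most $ka+\sum_i(u_i^2-a)_+=kN(u)^2$. □

**Lemma 2 (One Step).** *If $w$ is admissible and $\epsilon>0$ covers $v$, then*

$$e(v^+)\le\max\big\{4\sqrt{\eta k}\,\epsilon,\ 4\eta\,e(v^+)\big\}+2\sigma.\tag{13}$$

*Proof.* Dividing all residuals and displacements by $\epsilon$, we may assume $\epsilon=1$. We may also assume $h\ne0$. Put $u_i:=\delta_i(v)$ for $i\in S$, and $u_i:=\delta_i(v)+b_i$ for $i\notin S$. Then

$$N(u)\le\sqrt{\eta/k}\,e(v)+\sigma/\sqrt k\le1.$$

Add $\sum_i(1-w_i)h_i^2$ to both sides of (12), and apply Cauchy–Schwarz to the terms $w_ib_ih_i$ off $S$:

$$\|h\|_2^2\le\sum_{i\in S}\big[(1-w_i)h_i^2+2w_ib_ih_i\big]+\sum_{i\notin S}(1-w_i)h_i^2+2\sigma\|h\|_2.\tag{14}$$

Set $q:=N(h)$, $\theta:=\min\{q,1\}$, and $\Lambda:=q^2/\theta=\max\{q,q^2\}$.

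*Outliers.* For $i\in S$, (3) and (5) give $w_ib_i\le w_ir_i(v)+w_iu_i\le1+w_iu_i$. Therefore

$$(1-w_i)h_i^2+2w_ib_ih_i\le2h_i+\max\{h_i^2,\,2u_ih_i\}\le\theta+\theta u_i^2+\frac{2h_i^2}{\theta}.$$

The last step uses $2h_i\le\theta+h_i^2/\theta$, $\ 2u_ih_i\le\theta u_i^2+h_i^2/\theta$, and $\theta\le1$.

*Inliers.* For $i\notin S$, we have $r_i(v)\le u_i$. Hence $1-w_i\le\min\{1,(u_i^2-1)_+\}$ by (5). Since $h_i^2\le(h_i^2-q^2)_++q^2$,

$$(1-w_i)h_i^2\le(h_i^2-q^2)_++q^2(u_i^2-1)_+.$$

*Summation.* We have $\theta\le\Lambda$, $q^2\le\Lambda$, and $1\le2/\theta$. So the two sums in (14) total at most

$$k\Lambda+\Lambda\Big[\sum_{i\in S}u_i^2+\sum_{i\notin S}(u_i^2-1)_+\Big]+\frac2\theta\Big[\sum_{i\in S}h_i^2+\sum_{i\notin S}(h_i^2-q^2)_+\Big].$$

By Lemma 1, the brackets are at most $k$ and $kq^2$. Thus

$$\|h\|_2^2\le4k\max\{q,q^2\}+2\sigma\|h\|_2.$$

Insert $q\le\sqrt{\eta/k}\,\|h\|_2$ and divide by $\|h\|_2$. □

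**Lemma 3.** *If $\eta<1/4$, then $\operatorname{trim}(v)\le e(v)+\sigma$ and $\sqrt\eta\,e(v)\le\operatorname{trim}(v)+\sigma$.*

*Proof.* The first claim follows from $r_i\le\delta_i+b_i$ on the $m-k$ indices outside $S$. For the second, let $J$ consist of the indices of the $m-k$ smallest residuals, with those in $S$ removed. The complement of $J$ has at most $2k$ elements. By (4),

$$\sum\nolimits_{i\in J}\delta_i(v)^2\ge(1-2\eta)e(v)^2\ge\eta\,e(v)^2.$$

Now use $\delta_i\le r_i+b_i$ on $J$. □

*Proof of Theorem 1.* The hypothesis implies $\sqrt k\,\epsilon_{\min}\ge2\sigma$. By Lemma 3, $\bar\epsilon(v)$ therefore covers $v$ for every $v$. In particular, $\epsilon^{(0)}$ covers $v^{(0)}$.

Suppose that $\epsilon=\epsilon^{(t)}>0$ covers $v=v^{(t)}$. Since $\epsilon\ge\epsilon_{\min}$, we have $2\sigma\le(\beta-4\eta)\sqrt k\,\epsilon$. If the maximum in (13) is attained by its second term, then $e(v^+)\le2\sigma/(1-4\eta)\le\sqrt k\,\epsilon$, so that term is at most the first. In either case,

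$$e(v^+)\le4\sqrt{\eta k}\,\epsilon+2\sigma.\tag{15}$$

Using $2\sqrt\eta\le1$, we obtain

$$\sqrt\eta\,e(v^+)+\sigma\le4\eta\sqrt k\,\epsilon+2\sigma\le\beta\sqrt k\,\epsilon.$$

Both $\beta\epsilon$ and $\bar\epsilon(v^+)$ cover $v^+$, and hence so does $\epsilon^{(t+1)}$. By induction, $\epsilon^{(t)}$ covers $v^{(t)}$ for all $t$. In particular, $\epsilon^{(t)}=0$ implies zero error.

The schedule gives $\sqrt k\,\epsilon^{(t)}\le\beta^t\operatorname{trim}(v^{(0)})+\sqrt k\,\epsilon_{\min}$. By (15) and Lemma 3,

$$e(v^{(t+1)})\le2\beta^te(v^{(0)})+2\sqrt k\,\epsilon_{\min}+4\sigma,$$

which implies (6).

Now let $\sigma=\epsilon_{\min}=0$. Write $\epsilon=\epsilon^{(t)}$, $u=\delta(v^{(t)})$, and $e=e(v^{(t)})$. The covering property and Lemma 3 give

$$N(u)\le\epsilon\le e/\sqrt k,\qquad\max\{\epsilon,\|u\|_\infty\}\le\zeta e.\tag{16}$$

An inlier has $w_i<1$ only if $u_i>\epsilon$, and fewer than $k$ indices satisfy this. So at most $2k$ weights differ from $1$. Then (4) and (12) yield

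$$(1-2\eta)\|h\|_2^2\le2\sqrt\eta\,\|h\|_2\Big(\sum\nolimits_{i\in S}w_i^2b_i^2\Big)^{1/2}.$$

Since $\eta<1/4$, it follows that

$$e(v^{(t+1)})\le2\Big(\sum\nolimits_{i\in S}w_i^2b_i^2\Big)^{1/2}.\tag{17}$$

For (a), consider an index with $b_i>0$. If $u_i\le b_i/2$, then $r_i(v^{(t)})\ge b_i/2$ and $w_i\le(2\epsilon/b_i)^{2-p}$. Otherwise, $w_i\le1\le(2u_i/b_i)^{2-p}$. In both cases,

$$w_ib_i\le\frac{(2\max\{\epsilon,u_i\})^{2-p}}{b_{\min}^{1-p}}\le2\max\{\epsilon,u_i\}\Big(\frac{2\zeta e}{b_{\min}}\Big)^{1-p}.$$

By (16), $\sum_{i\in S}\max\{\epsilon,u_i\}^2\le2k\epsilon^2\le2e^2$. Thus (17) gives (7), because $4\sqrt2<6$.

For (b), every index with $b_i>0$ has $r_i(v^{(t)})\ge b_{\min}-\zeta e\ge(1+1/\mu)\epsilon$. Its weight is zero, so the right side of (17) vanishes. □

## C. Proof of Theorem 2

We hide a random set from every fixed query, a standard technique for oracle lower bounds (see, e.g., [5]).

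**The Instance.** Choose $\gamma\in(0,1/8)$ with $(1/4+5\gamma)/(1-\gamma)\le\eta$. Put $s:=\lfloor\gamma m\rfloor$ and $k:=\lfloor(1/4+2\gamma)m\rfloor$. Let $B$ contain each index independently with probability $1/4+\gamma$, and define

$$v^*:=2\cdot\mathbf 1_B,\qquad\mathcal C:=\{v^*\}\cup\{\mathbf 1-\mathbf 1_T:|T|\le s\}.$$

We call the points $\mathbf 1-\mathbf 1_T$ *decoys*. The starting point is $\mathbf 1$.

Assumption 1 is the triangle inequality. The displacement of a decoy equals $1$ outside $T$, and equals $0$ or $2$ on $T$. Any $k$ of its squared entries sum to at most $k+3s$, while all of them sum to at least $m-s$. So (4) holds.

By Hoeffding's inequality, $|B|\le k$ with probability at least $1-\exp(-2\gamma^2m)$. On this event the problem is noiseless with at most $k$ outliers. We first work without conditioning on it.

**One Query.** Fix non-negative weights $w_1,\dots,w_m$ independent of $B$. Let $T$ index the $s$ largest, with ties broken by index, and let $\tau$ be the smallest weight in $T$. The best decoy is $\mathbf 1-\mathbf 1_T$, with cost $\sum_{i\notin T}w_i$. The solver returns it unless $v^*$ is strictly better. This cannot happen if $\tau=0$.

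For $\tau>0$, put $\tilde w_i:=\min\{w_i,\tau\}$ and $W:=\sum_i\tilde w_i$. Then $W\ge s\tau$, and so $\sum_i\tilde w_i^2\le\tau W\le W^2/s$. If $v^*$ is strictly better, then

$$4\sum_{i\in B}\tilde w_i\le4\sum_{i\in B}w_i<\sum_{i\notin T}w_i\le W.$$

The sum $\sum_{i\in B}\tilde w_i$ has mean $(1/4+\gamma)W$. By Hoeffding's inequality, this event has probability at most $\exp(-2\gamma^2s)$.

**Adaptive Queries.** Fix the algorithm's random seed, and simulate it for at most $Q$ queries while always answering with the best decoy. The simulated queries and output $\hat v$ are independent of $B$. By a union bound, the real run agrees with the simulation except with probability $Q\exp(-2\gamma^2s)$.

For each $i$, at least one of $|\hat v_i|$ and $|\hat v_i-2|$ is at least $1$. The events $|\hat v_i-v_i^*|\ge1$ are therefore independent, and each has probability at least $1/4$. By Hoeffding's inequality, fewer than $m/8$ of them occur with probability at most $\exp(-m/32)$.

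Finally, condition on $|B|\le k$. For large $m$, the probability of an error below $\sqrt{m/8}$ is at most

$$2Q\exp(-2\gamma^2s)+2\exp(-m/32).$$

With $c:=\gamma^3/2$ and $Q\le\exp(cm)$, this is at most $\exp(-cm)$ for large $m$. □

## D. Proof of Theorem 3

It suffices to show that $\beta\epsilon$ covers $v^+$ whenever $\epsilon$ covers $v$. Scale so that $\epsilon=1$. Put $u:=\delta(v)$ and $q:=N(h)$, and note that $N(u)\le1$.

Optimality over the convex set gives $\sum_iw_i\langle A_iv^+-y_i,\,A_i(v^+-v^*)\rangle\le0$. Hence (12) improves to

$$\sum\nolimits_iw_ih_i^2\le\sum\nolimits_iw_ib_ih_i.\tag{18}$$

It follows that

$$\|h\|_2^2\le\sum_{i\in S}\big[h_i^2+w_i(b_ih_i-h_i^2)\big]+\sum_{i\notin S}(1-w_i)h_i^2.$$

For $i\in S$, write $r_i=r_i(v)$. Then $b_i^2\le(r_i+u_i)^2\le(1+r_i^2)(1+u_i^2)$ and $w_i(1+r_i^2)\le2$. So

$$w_i(b_ih_i-h_i^2)\le w_ib_i^2/4\le(1+u_i^2)/2.$$

For $i\notin S$, we have $r_i(v)=u_i$ and $1-w_i\le(u_i^2-1)_+/2$. So

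$$(1-w_i)h_i^2\le(h_i^2-q^2)_++q^2(u_i^2-1)_+/2.$$

Summing and applying Lemma 1 twice gives $\|h\|_2^2\le kq^2+k\max\{1,q^2\}$.

Recall that $kq^2\le\eta\|h\|_2^2$. If $q\ge1$, we get $\|h\|_2^2\le2\eta\|h\|_2^2$ with $h\neq0$, a contradiction. Thus $q<1$ and $(1-\eta)\|h\|_2^2\le k$. This gives $\sqrt\eta\,\|h\|_2\le\beta\sqrt k$. □

## E. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Off $S$ we have $\delta_i=r_i$, so $e(v)^2\ge m\ell^2d(v)^2$. Any $k$ squared displacements sum to at most $kL^2d(v)^2$. Both claims follow. □

*Proof of Proposition 2.* The triangle inequality gives (3). Put $D:=R-R^*$, $s:=\|D\|_2$, and $\tau:=t-t^*$. Then $D^\top D=s^2P$, where $P$ projects onto the plane orthogonal to the axis of $R^{*\top}R$. Since the points are centered,

$$e(R,t)^2=m\big(s^2\operatorname{tr}(P\Sigma)+\|\tau\|_2^2\big)\ge m\big(\lambda s^2+\|\tau\|_2^2\big).$$

By Cauchy–Schwarz,

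$$\delta_i^2\le\big(s\|x_i\|_2+\|\tau\|_2\big)^2\le\big(1+\|x_i\|_2^2/\lambda\big)\big(\lambda s^2+\|\tau\|_2^2\big).$$

Summing over $T$ proves (9). □

## F. Proof of Theorem 4

Besides standard concentration inequalities, we use two published results.

- **Vector contraction [12].** Let $\phi:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz and $U\subset(\mathbb R^2)^m$ be bounded. For independent random signs $\xi_i,\xi_i'$,
 $$\mathbb E\sup_{u\in U}\sum_i\xi_i\phi(u_i)\le\sqrt2L\,\mathbb E\sup_{u\in U}\sum_i(\xi_iu_{i1}+\xi_i'u_{i2}).$$
- **Chevet–Gordon inequality [6].** Let $G$ be a standard Gaussian $k\times n$ matrix and $g\sim\mathcal N(0,I_k)$. If $U$ lies on the sphere of radius $\rho$ in $\mathbb R^k$, then
 $$\mathbb E\sup_{u\in U,\,z\in\Theta}u^\top Gz\le\mathbb E\sup_{u\in U}g^\top u+\rho\,\omega.$$

**Lemma 4.** *Under the assumptions of Theorem 4, with probability at least $1-\exp(-cm)$, all $z,z'\in\Theta$ satisfy*

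$$\sum_{i\notin S}\min\{1,(a_i^\top z)^{-2}\}\,(a_i^\top z')^2\ge0.516(1-f)m,\tag{19}$$

$$\sum_{i\in S}|a_i^\top z|\le0.8fm,\qquad\sum_{i\in S}(a_i^\top z)^2\le1.005fm.\tag{20}$$

*Proof.* We compute the expectation as in [17, Lemma 7]. With $\varrho:=z^\top z'$ and $g\sim\mathcal N(0,1)$, each summand of (19) has mean

$$\varrho^2\,\mathbb E\min\{g^2,1\}+(1-\varrho^2)\,\mathbb E\min\{1,g^{-2}\}.$$

The first expectation equals $1-\sqrt{2/\pi}\exp(-1/2)>0.51605$. The second is at least $\mathbb P(|g|\le1)>0.68$.

Bound the summands below by $\phi(a_i^\top z,a_i^\top z')$, where $\phi(s,s'):=\min\{1,s^{-2}\}\min\{s'^2,M\}$. This lowers the mean by at most $\mathbb Eg^4/M=3/M$. For $M=10^6$, the mean still exceeds $0.51604$.

The function $\phi$ is bounded and Lipschitz, with absolute constants. By symmetrization and vector contraction, the expected supremum over $z,z'$ of the downward deviation of the sum is $O(\sqrt m\,\omega)$. By the bounded differences inequality, this supremum is at most $10^{-5}m$ except with probability $\exp(-\Omega(m))$, provided $C$ is large. Since $1-f\ge0.68$, (19) follows.

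Next, let $A_S$ consist of the rows in $S$. Apply the Chevet–Gordon inequality with $U=\{\pm1\}^k$ and with $U$ the unit sphere:

$$\mathbb E\sup_{z\in\Theta}\|A_Sz\|_1\le k\sqrt{2/\pi}+\sqrt k\,\omega,\qquad\mathbb E\sup_{z\in\Theta}\|A_Sz\|_2\le\sqrt k+\omega.$$

These suprema are $\sqrt k$-Lipschitz and $1$-Lipschitz in the Frobenius norm of $A_S$. Since $\sqrt{2/\pi}<0.8$ and $k\le fm$, Gaussian concentration gives (20) for $C$ large and $c$ small in terms of $f$. □

*Proof of Theorem 4.* Work on the event of Lemma 4. Scale so that $\epsilon=1$, and put

$$u_i:=|a_i^\top(x-x^*)|,\qquad h_i:=|a_i^\top(x^+-x^*)|,\qquad q:=\|x^+-x^*\|_2.$$

We may assume $q>0$. Let $z\in\Theta$ be the direction of $x-x^*$, chosen arbitrarily if $x=x^*$. Since $\|x-x^*\|_2\le1$, every inlier has $w_i\ge\min\{1,(a_i^\top z)^{-2}\}$. Combining (19) with (12) if $\kappa=2$, or with (18) if $\kappa=1$, gives

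$$0.516(1-f)\,mq^2\le\sum\nolimits_{i\in S}w_i(\kappa b_ih_i-h_i^2).\tag{21}$$

As before, $w_ib_i\le1+w_iu_i$. Each summand on the right is therefore at most $\kappa h_i+w_i(\kappa u_ih_i-h_i^2)$. We bound this in two ways.

First, it is at most $\kappa(h_i+u_ih_i)$. By (20) and Cauchy–Schwarz, $0.516(1-f)q\le1.805\kappa f$. Hence $q\le3.5\kappa f/(1-f)$.

Second, it is at most $\kappa h_i+\kappa^2u_i^2/4$. By (20) and $\kappa f\le0.32$,

$$0.350q^2\le0.256q+0.081\quad(\kappa=1),\qquad0.433q^2\le0.256q+0.161\quad(\kappa=2).$$

Both inequalities fail for $q\ge0.98$. This proves (10).

For (11), note that (20) and (21) give $0.35q\le0.256\max_{i\in S}w_ib_i$. The additional hypothesis ensures $u_i\le b_i/2$ whenever $b_i>0$. For these indices $r_i(x)\ge b_i/2$, and so $w_ib_i\le2^{2-p}/b_{\min}^{1-p}$. Undoing the scaling proves (11). □
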